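# The Exponent p = 4 Is Critical for the Bregman Subgradient Extragradient Method with Prescribed Steps for Lipschitz Variational Inequality and Fixed Point Problems in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inertial Mann-type subgradient extragradient method, built on the Bregman distance of $\frac1p\|\cdot\|^p$, in $p$-uniformly convex and $s$-uniformly smooth Banach spaces. The problem combines a pseudomonotone variational inequality with the fixed point problem of a demiclosed quasi-Bregman nonexpansive mapping. The cost operator is $\nu$-Hölder, with $1+\nu<p$, and is monotone or weakly sequentially continuous. If $p<(1+\nu)s$, explicit step sizes give strong convergence without a line search. If $p\ge(1+\nu)s$, there is a six-dimensional space in which every prescribed choice of step sizes and vanishing anchoring weights, run with zero inertia, fails on some problem. For Lipschitz operators on $L_p$, $p>2$, the threshold is therefore $p=4$. The same threshold holds for the last iterate of mirror-prox in $\ell_p^d$, among step sizes in $(0,1]$ with bounded growth ratio.

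## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$. The variational inequality problem is to

$$\text{find } x^*\in C \text{ such that } \langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C. \tag{1}$$

Its solution set is denoted by $VI(C,A)$. We seek a solution that also lies in the fixed point set $F(T)$ of a mapping $T$.

The extragradient method of Korpelevich [2] solves monotone Lipschitz problems with two projections per iteration. Censor et al. [3] replaced one of them by a projection onto a half-space, and Nemirovski [4] introduced the Bregman version known as mirror-prox. The standard theory needs a strongly convex Bregman function. This is assumed in the Hölder analysis of Dang and Lan [5] and in the last-iterate theorem of Mertikopoulos et al. [6]. Likewise, the self-adaptive method of Ma et al. [7] needs a 2-uniformly convex space, which excludes $L_p$ for $p>2$.

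Beyond this setting, convergence has been obtained by changing the method. Iusem and Nasri [8] and Ceng et al. [9] use line searches. Diakonikolas et al. [10] bound the best residual for unconstrained problems in every $\ell_p^d$, using a scheme with the proximal term $\frac1p\|x-x_n\|^p$.

The article [1] keeps the Bregman subgradient extragradient scheme, without a line search, in $p$-uniformly convex and uniformly smooth spaces. It assumes

$$\|Ax-Ay\|\le L\|x-y\|^{p-1}.$$

For $p>2$, only constant operators satisfy this. Indeed, cutting a segment into $k$ equal parts gives $\|Ax-Ay\|\le k^{2-p}L\|x-y\|^{p-1}\to0$. This raises the following question.

> For $p>2$, can any choice of parameters make the scheme of [1] converge for ordinary Lipschitz operators? If so, for which $p$?

In $L_p$ the answer is yes for $p<4$ and no for $p\ge4$. For $\nu$-Hölder operators on $p$-uniformly convex and $s$-uniformly smooth spaces, the sharp condition is $p<(1+\nu)s$.

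The threshold comes from two competing terms. Away from the solutions, a step of size $\lambda$ reduces the Bregman distance by an amount of order $\lambda^{s/(s-1)}$. Degeneracy of the Bregman function can increase it by an amount of order $\lambda^{p/(p-1-\nu)}$. The anchoring weight must lie between the two. Our main work is to show that no schedule, however irregular, avoids both effects.

## 2. Preliminaries

Throughout, $1<s\le2\le p$, $0<\nu\le1$ and $1+\nu<p$. The last condition excludes only the classical case $p=2$, $\nu=1$. Put

$$q=\frac p{p-1},\qquad s'=\frac s{s-1},\qquad m=\frac p{p-1-\nu}.$$

Then $m>s'$ if and only if $p<(1+\nu)s$. The letters $c$ and $K$ denote positive constants that may change from line to line.

Let $E$ be $p$-uniformly convex and $s$-uniformly smooth. That is, its modulus of convexity is at least $c\epsilon^p$ and its modulus of smoothness is at most $Kt^s$. For $p\ge2$, the space $L_p$ has these properties with $s=2$. The duality mapping $J=\nabla\frac1p\|\cdot\|^p$ is a homeomorphism of $E$ onto $E^*$. The Bregman distance is

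$$\Delta(x,y)=\tfrac1p\|x\|^p-\langle Jy,x\rangle+\tfrac1q\|y\|^p .$$

It satisfies the three-point identity

$$\Delta(x,y)=\Delta(x,u)+\Delta(u,y)+\langle Ju-Jy,x-u\rangle. \tag{2}$$

By the inequalities of Xu and Roach [11], $J$ is $(s-1)$-Hölder on bounded sets, and there is $\tau>0$ with

$$\Delta(x,y)\ge\tau\|x-y\|^p. \tag{3}$$

The function $\xi\mapsto\Delta(x,J^{-1}\xi)$ is convex, with gradient $J^{-1}\xi-x$. The Bregman projection $\Pi_Cx=\arg\min_{u\in C}\Delta(u,x)$ is characterized by

$$\langle Jx-J\Pi_Cx,u-\Pi_Cx\rangle\le0\quad\forall u\in C. \tag{4}$$

**Definition 1.** An operator $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. A mapping $T$ is *quasi-Bregman nonexpansive* if $F(T)\ne\emptyset$ and $\Delta(u,Tx)\le\Delta(u,x)$ for all $x\in E$ and $u\in F(T)$. It is *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x=Tx$.

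A monotone operator multiplied by a positive function is pseudomonotone. If $A$ is continuous and pseudomonotone, Minty's lemma gives

$$VI(C,A)=\{u\in C:\langle Ax,x-u\rangle\ge0\ \ \forall x\in C\}. \tag{5}$$

This set is closed and convex. So is $F(T)$ for quasi-Bregman nonexpansive $T$, since it is the intersection over $x$ of the closed convex sets $\{u:\Delta(u,Tx)\le\Delta(u,x)\}$.

**Lemma 1.** *On every bounded set, $\|Jx-Jy\|^{s'}\le K\Delta(x,y)$.*

**Proof.** Put $d=\|Jx-Jy\|$. Choose $K_0$ so that, on the given set, $d\le2K_0$ and $\Delta(x+h,x)\le K_0\|h\|^s$ whenever $\|h\|\le1$. Take $h$ with $\|h\|^{s-1}=d/(2K_0)$ and $\langle Jx-Jy,h\rangle=-d\|h\|$. By (2),

$$0\le\Delta(x+h,y)\le K_0\|h\|^s+\Delta(x,y)-d\|h\|.$$

Hence $\Delta(x,y)\ge d\|h\|/2=cd^{s'}$. □

**Lemma 2** ([12]). *Let $a_n,\gamma_n\ge0$ and $\alpha_n\in[0,1]$, with $\sum\gamma_n<\infty$ and $\sum\alpha_n=\infty$. If $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n+\gamma_n$ and $\limsup b_n\le0$, then $a_n\to0$.*

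## 3. Main Results

**Assumption 1.**

- (C1) $E$ is $p$-uniformly convex and $s$-uniformly smooth, and $C\subset E$ is nonempty, closed and convex.
- (C2) $A:E\to E^*$ is pseudomonotone and $\|Ax-Ay\|\le L\|x-y\|^\nu$.
- (C3) $A$ is monotone or weakly sequentially continuous.
- (C4) $T:E\to E$ is quasi-Bregman nonexpansive and demiclosed.
- (C5) $\Gamma:=VI(C,A)\cap F(T)\ne\emptyset$.

A *schedule* consists of sequences

$$\lambda_n>0,\qquad \mu_n\ge0,\qquad \alpha_n\in[0,1)\text{ with }\alpha_n\to0,\qquad \delta_n\in[\delta,1-\delta],$$

where $\delta>0$. The following is Algorithm 3 of [1], with the step sizes left free.

> **Algorithm 1: Inertial Mann-type Subgradient Extragradient Method**
>
> **Initialization:** Take $x_0,x_1\in E$ and $\theta>0$.
>
> **(Step 1)** Choose $\theta_n\in[0,\theta]$ with $\theta_n\|Jx_n-Jx_{n-1}\|\le\mu_n$.
>
> **(Step 2)** Compute
> $$Jy_n=(1-\alpha_n)\big[Jx_n+\theta_n(Jx_n-Jx_{n-1})\big],\qquad w_n=\Pi_CJ^{-1}(Jy_n-\lambda_nAy_n).$$
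>
> **(Step 3)** With $H_n=\{x:\langle Jy_n-\lambda_nAy_n-Jw_n,x-w_n\rangle\le0\}$, compute
> $$v_n=\Pi_{H_n}J^{-1}(Jy_n-\lambda_nAw_n),\qquad Jx_{n+1}=(1-\delta_n)Jv_n+\delta_nJTv_n.$$

A schedule *solves* a problem if $x_n$ converges strongly to a point of $\Gamma$ for all starting points and all $\theta_n$ allowed by Step 1. When $C=E$, $T=\mathrm{Id}$ and $\alpha_n=\theta_n=0$, the algorithm is mirror-prox. Put

$$G_n=\Delta(w_n,y_n)+\Delta(v_n,w_n),\qquad \Upsilon_n=G_n+\|v_n-Tv_n\|^p,\qquad \Theta_n=\langle Ay_n-Aw_n,v_n-w_n\rangle.$$

**Lemma 3.** *Under Assumption 1, for $x^*\in\Gamma$ and $\sigma\in(0,1)$,*

$$\Delta(x^*,x_{n+1})\le\Delta(x^*,y_n)-G_n-c\|v_n-Tv_n\|^p+\lambda_n\Theta_n, \tag{6}$$

$$\lambda_n\Theta_n\le\sigma G_n+K_\sigma\lambda_n^m. \tag{7}$$

*Consequently,*

$$\Delta(x^*,x_{n+1})\le\Delta(x^*,y_n)-c\Upsilon_n+K\lambda_n^m. \tag{8}$$

**Proof.** By (4), $C\subset H_n$. Using (2) and (4), and then (5), we obtain

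$$\Delta(x^*,v_n)\le\Delta(x^*,y_n)-\Delta(v_n,y_n)+\lambda_n\langle Aw_n,x^*-v_n\rangle\le\Delta(x^*,y_n)-\Delta(v_n,y_n)+\lambda_n\langle Aw_n,w_n-v_n\rangle.$$

Since $v_n\in H_n$, (2) gives $\Delta(v_n,y_n)\ge G_n-\lambda_n\langle Ay_n,v_n-w_n\rangle$. Hence

$$\Delta(x^*,v_n)\le\Delta(x^*,y_n)-G_n+\lambda_n\Theta_n.$$

Two more applications of (2) give

$$(1-\delta_n)\Delta(x^*,v_n)+\delta_n\Delta(x^*,Tv_n)=\Delta(x^*,x_{n+1})+(1-\delta_n)\Delta(x_{n+1},v_n)+\delta_n\Delta(x_{n+1},Tv_n).$$

The left side is at most $\Delta(x^*,v_n)$. By (3), the last two terms sum to at least $c\|v_n-Tv_n\|^p$. This proves (6).

By (C2) and (3), $\Theta_n\le L(G_n/\tau)^{(1+\nu)/p}$. Young's inequality with the exponents $p/(1+\nu)$ and $m$ gives (7). □

**Lemma 4.** *Under Assumption 1, suppose that along a subsequence $y_n\rightharpoonup\bar x$, $\Upsilon_n\to0$ and $\Upsilon_n/\lambda_n^{s'}\to0$. Then $\bar x\in\Gamma$.*

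**Proof.** All limits are taken along the subsequence. By (3), $y_n-w_n$, $w_n-v_n$ and $v_n-Tv_n$ tend to zero. Hence $\bar x\in C\cap F(T)$.

Lemma 1 gives $\|Jy_n-Jw_n\|/\lambda_n\to0$. Moreover, $Ay_n-Aw_n\to0$. Therefore (4) yields

$$\liminf\langle Aw_n,x-w_n\rangle\ge0\quad\forall x\in C.$$

If $A$ is monotone, it follows that $\langle Ax,x-\bar x\rangle\ge0$, and (5) applies.

Suppose that $A$ is weakly sequentially continuous. If $A\bar x=0$, we are done. Otherwise choose $h$ with $\langle A\bar x,h\rangle=1$. For $\epsilon>0$ we eventually have $\langle Aw_n,x+\epsilon h-w_n\rangle>0$. Pseudomonotonicity gives $\langle A(x+\epsilon h),x+\epsilon h-w_n\rangle\ge0$. Let $n\to\infty$, then $\epsilon\to0$, and use (5). □

**Theorem 1.** *Suppose that Assumption 1 holds and $p<(1+\nu)s$.*

*(a) Let $\alpha_n>0$, $\sum\alpha_n=\infty$, $\mu_n=o(\alpha_n)$, and*

$$\lambda_n^m=o(\alpha_n),\qquad \alpha_n=o(\lambda_n^{s'}). \tag{9}$$

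*Then $x_n$ converges strongly to the minimum-norm point $\Pi_\Gamma0$. One may take $\alpha_n=1/(n+1)$ and $\lambda_n=n^{-\beta}$ with $1/m<\beta<1/s'$.*

*(b) Let $\dim E<\infty$, $\alpha_n=\theta_n=0$, $\sum\lambda_n^m<\infty$ and $\sum\lambda_n^{s'}=\infty$. Then $x_n$ converges to a point of $\Gamma$. One may take $\lambda_n=n^{-1/s'}$.*

**Proof.** (a) Let $x^*=\Pi_\Gamma0$ and $a_n=\Delta(x^*,x_n)$. We can write $Jy_n=(1-\alpha_n)Jx_n+\alpha_nr_n$, where $\|r_n\|\le\mu_n/\alpha_n\to0$. By convexity,

$$\Delta(x^*,y_n)\le(1-\alpha_n)a_n+K\alpha_n.$$

With (8) and (9), this gives $a_{n+1}\le(1-\alpha_n)a_n+K\alpha_n$. Thus $\{x_n\}$ and $\{y_n\}$ are bounded.

Apply the gradient inequality for $\xi\mapsto\Delta(x^*,J^{-1}\xi)$ at $Jy_n$, comparing with $(1-\alpha_n)Jx_n+\alpha_nJx^*$. Together with convexity, it gives

$$\Delta(x^*,y_n)\le(1-\alpha_n)a_n+\alpha_n\langle r_n-Jx^*,y_n-x^*\rangle.$$

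Hence $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$, where

$$b_n=\langle r_n-Jx^*,y_n-x^*\rangle+K\frac{\lambda_n^m}{\alpha_n}-c\frac{\Upsilon_n}{\alpha_n}.$$

Suppose that $b_n\ge\epsilon>0$ along a subsequence. We may assume that $y_n\rightharpoonup\bar x$ along it. There $\Upsilon_n=O(\alpha_n)$, so (9) and Lemma 4 give $\bar x\in\Gamma$. By (4),

$$\epsilon\le\langle-Jx^*,\bar x-x^*\rangle\le0,$$

a contradiction. Thus $\limsup b_n\le0$, and Lemma 2 and (3) give $x_n\to x^*$.

(b) Here $y_n=x_n$. By (8), $\Delta(x^*,x_n)$ converges for every $x^*\in\Gamma$, and $\sum\Upsilon_n<\infty$. Therefore $\liminf\Upsilon_n/\lambda_n^{s'}=0$. By Lemma 4, a subsequence of $\{x_n\}$ converges to some $\bar x\in\Gamma$. The convergent sequence $\Delta(\bar x,x_n)$ then has limit zero. □

The self-adaptive rule of [1] can be retained if it is truncated from below.

**Corollary 1.** *Suppose that the hypotheses of Theorem 1(a) hold with a nonincreasing sequence $\underline\lambda_n$ in place of $\lambda_n$. Let $0<\mu<\tau$, $\lambda_1\ge\underline\lambda_1$ and $\lambda_{n+1}=\max\{\underline\lambda_{n+1},\tilde\lambda_{n+1}\}$, where*

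$$\tilde\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu(\|y_n-w_n\|^p+\|v_n-w_n\|^p)}{q\,\Theta_n}\Big\}\quad\text{if }\Theta_n>0,$$

*and $\tilde\lambda_{n+1}=\lambda_n$ otherwise. Then $x_n\to\Pi_\Gamma0$.*

**Proof.** The sequence $\lambda_n$ is nonincreasing. Moreover, $\tilde\lambda_{n+1}\Theta_n\le\sigma^2G_n$, where $\sigma^2=\mu/(q\tau)<1$.

The sum of $\lambda_n^m$ over the indices with $\lambda_{n+1}<\sigma\lambda_n$ is finite. At any other index, either $\lambda_{n+1}=\tilde\lambda_{n+1}$ and so $\lambda_n\Theta_n\le\sigma G_n$, or $\lambda_n\le\underline\lambda_n/\sigma$.

By (6) and (7), inequality (8) therefore holds with the error term $K\underline\lambda_n^m+\gamma_n$, where $\sum\gamma_n<\infty$. Since $\lambda_n\ge\underline\lambda_n$, the proof of Theorem 1(a) applies, with $\gamma_n$ handled by Lemma 2. □

We turn to the converse. For $r>0$, a schedule has property $(W_r)$ if there is $\Lambda$ such that

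$$\sum_{n\in I}\lambda_n^r\le\Lambda\Big(1+\sum_{n\in I}\alpha_n\Big)\quad\text{for every finite interval } I\subset\mathbb N. \tag{$W_r$}$$

This property makes $\lambda_n$ bounded, so it implies $(W_{r'})$ for every $r'\ge r$.

The examples used below are verified in Section 4. Since $J$ and $\Delta$ split over $\ell_p$-sums, an example on one summand extends to the sum by taking $A=0$ and $T=\mathrm{Id}$ on the other.

**Theorem 2.** *Let $p\ge(1+\nu)s$. There is a six-dimensional $p$-uniformly convex and $s$-uniformly smooth space $E$, isometric to $\ell_p^6$ if $s=2$, with the following property.*

*For every schedule, there are $A$ and $T$ satisfying Assumption 1 with $C=E$, and a starting point, such that the iterates with $\theta_n=0$ are unbounded or stay at a positive distance from $\Gamma$. The mapping $T$ is continuous, and $A$ is monotone if $\nu=1$.*

**Proof.** Let $E=X\oplus_p\ell_p^4$, where $X$ is the plane of Example 1. If $s=2$, this is $\ell_p^6$. If $s<2$, it is a subspace of $\ell_p(\ell_s)$, whose moduli of convexity and smoothness have power types $p$ and $s$ [13].

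We have $m\le s'$. If $(W_m)$ holds, then so does $(W_{s'})$, and Example 1 applies. If $(W_m)$ fails, Example 4 applies. □

Under a mild restriction on the steps, the mapping $T$ is not needed.

**Theorem 3.** *Let $C=E$, $T=\mathrm{Id}$ and $\theta_n=0$.*

*(a) Let $p\ge2(1+\nu)$. For every schedule with $\sup_n\lambda_{n+1}/\lambda_n<\infty$, there is a pseudomonotone $\nu$-Hölder operator on $\ell_p^3$, having a zero, such that the iterates do not converge to a zero for a set of starting points of positive measure.*

*(b) Let $p\ge4$ and $\alpha_n=0$. There are a monotone Lipschitz operator on $\ell_p^5$, having a zero, and a nonempty open set of starting points with the following property. From these points, the iterates do not converge to a zero for any sequence $\lambda_n\in(0,1]$ with $\sup_n\lambda_{n+1}/\lambda_n<\infty$.*

**Proof.** (a) Here $m\le2$. If $(W_m)$ holds, use Example 2(a). Otherwise use Example 3.

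(b) Take the direct sum of the operators in Example 2(b) and Example 3, with $\nu=1$. If $\sum\lambda_n^2<\infty$, the first block does not converge to its unique zero. Otherwise $(W_m)$ fails, and the second block is unbounded. □

In part (b), the operator does not depend on the steps. The statement therefore covers every adaptive rule that produces nonincreasing steps in $(0,1]$.

**Corollary 2.** *Let $p>2$, and let $E$ be $L_p[0,1]$ or $\ell_p$. There is a schedule that solves all problems satisfying Assumption 1 with $\nu=1$ if and only if $p<4$.*

**Proof.** For $p<4$, apply Theorem 1(a) with $s=2$.

Let $p\ge4$. The space $E$ contains an isometric copy $Y$ of $\ell_p^6$ with a norm-one projection $P:E\to Y$. Replace the pair $(A,T)$ of Theorem 2 by $(P^*AP,\,T\Pi_Y)$. Since $J_E=P^*J_Y$ on $Y$, the orbits starting in $Y$ are unchanged, and so is $\Gamma$.

The new operator is monotone and Lipschitz. By (2) and (4), the new mapping is quasi-Bregman nonexpansive. It is demiclosed because it is continuous and has finite-dimensional range. □

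**Corollary 3.** *For every $p>2$, there is a six-dimensional $p$-uniformly convex and uniformly smooth space in which no schedule solves all problems satisfying Assumption 1 with a monotone Lipschitz operator.*

**Proof.** Apply Theorem 2 with $\nu=1$ and $s=\min\{2,p/2\}$. □

**Remark 1.**

(a) For $2<p<4$, Theorem 1(a) and Corollary 1 treat Lipschitz operators on $L_p$. These are not covered by [1,7], and the line searches of [8,9] are not needed. By Corollary 3, the range $p>2$ cannot be recovered with a prescribed schedule for the whole class of spaces in [1].

(b) Theorem 1(b) gives last-iterate convergence of mirror-prox in $\ell_p^d$ for $2<p<4$, without the strong convexity required in [6]. Theorem 3(b) shows where this ends. It does not conflict with [10], whose scheme is different.

(c) The ingredients of Theorem 1 are standard. Inequality (6) follows [1,3,4]. The use of Young's inequality in (7) follows [10,14], the perturbation argument in Lemma 4 follows [15], and the subsequence argument is in the style of [16]. To our knowledge, the threshold and the constructions below are new.

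## 4. Examples

In this section $C=E$ and $\theta_n=0$. Thus $H_n=E$ and

$$Jy_n=(1-\alpha_n)Jx_n,\qquad Jw_n=Jy_n-\lambda_nAy_n,\qquad Jv_n=Jy_n-\lambda_nAw_n.$$

All spaces are finite-dimensional, so continuity implies (C3) and demiclosedness. The symbol $|\cdot|$ denotes the Euclidean norm.

The first two examples defeat steps that are too small. They use a bounded version of a rotation. Take a smooth function $\chi$ supported in $[-2,2]$ with $\chi(a)=a$ on $[-1,1]$. Put $k(a)=\|\chi\|_\infty\int_0^a|\chi''|$ and

$$Q(a,b)=\big(\chi'(a)\chi(b)+k(a),\ -\chi(a)\chi'(b)+k(b)\big).$$

The symmetric part of the Jacobian of $Q$ is diagonal and nonnegative, so $Q$ is monotone. It is bounded and Lipschitz, hence $\nu$-Hölder. It equals $(b,-a)$ on $[-1,1]^2$, and it is unchanged when $a$ and $b$ are truncated to $[-2,2]$. Its zero set is convex and has the origin as an isolated point, so the origin is its only zero.

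In Examples 1 and 2, the constants $K$ do not depend on $\varepsilon\in(0,1]$.

**Example 1.** *If $(W_{s'})$ holds, the iterates can stay at a positive distance from $\Gamma$.*

For $s<2$, let $X=\ell_s^2$. For $s=2$, let $X$ be $\mathbb R^2$ with

$$\|u\|^p=\tfrac12\big(|u_1+u_2|^p+|u_1-u_2|^p\big),$$

which is isometric to $\ell_p^2$. In both cases, the norm is invariant under sign changes and the coordinate vectors have norm one.

If $Ju=(\xi,\eta)$, then in the two cases, respectively,

$$u_2=\|(\xi,\eta)\|_{s'}^{q-s'}|\eta|^{s'-2}\eta,\qquad u_2=\tfrac12\big(j(\xi+\eta)-j(\xi-\eta)\big),$$

where $j(t)=|t|^{q-1}\operatorname{sgn}t$. Hence, for each $r>0$,

$$|u_2|\le K_r|\eta|^{s'-1}\quad\text{whenever } \|u\|\le1 \text{ and } \xi\ge r. \tag{10}$$

Let $u^*=(1,0)$ and $Au=\varepsilon Q((u-u^*)/2)$. Define $T$ by $JTu=(\xi,0)$. Since $\|(\xi,0)\|\le\|(\xi,\eta)\|$, the mapping $T$ is quasi-Bregman nonexpansive, with the first axis as its fixed point set. Thus $\Gamma=\{u^*\}$.

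Start at $x_1=0$ and write $Jx_n=(\xi_n,\eta_n)$. Then

$$\xi_{n+1}=(1-\alpha_n)\xi_n-\lambda_n(Aw_n)_1,\qquad |\eta_{n+1}|\le(1-\delta)|\eta_n|+K\varepsilon\lambda_n.$$

Since $\lambda_n$ is bounded, $|\eta_n|\le K\varepsilon$. By convexity, $|\eta_{n+1}|^{s'}\le(1-\delta)|\eta_n|^{s'}+K\lambda_n^{s'}$. Summing and using $(W_{s'})$, we obtain, for every interval $I$,

$$\sum_{k\in I}\big(|\eta_k|^{s'}+\lambda_k^{s'}\big)\le K\Big(1+\sum_{k\in I}\alpha_k\Big). \tag{11}$$

We claim that $\xi_n\le3/4$ for all $n$ when $\varepsilon$ is small. Otherwise, let $n+1$ be the first index at which this fails, and let $l\le n$ be the last index with $\xi_l\le1/2$. Then $\xi_{l+1}\le1/2+K\varepsilon$.

For $k\in I=\{l+1,\dots,n\}$, we have $1/2<\xi_k\le3/4$, and $Jw_k$ is within $K\varepsilon$ of $((1-\alpha_k)\xi_k,0)$. So (10) applies to $w_k$ with $r=\frac14\inf_i(1-\alpha_i)$. It gives

$$\lambda_k|(Aw_k)_1|\le K\varepsilon\lambda_k(|\eta_k|+\lambda_k)^{s'-1}\le K\varepsilon\big(|\eta_k|^{s'}+\lambda_k^{s'}\big).$$

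By (11), for small $\varepsilon$,

$$\xi_{n+1}\le\tfrac12+K\varepsilon-\big(\tfrac12-K\varepsilon\big)\sum_{k\in I}\alpha_k\le\tfrac34.$$

This contradiction proves the claim. Since $Ju^*=(1,0)$, the iterates stay at a positive distance from $\Gamma$.

**Example 2.** Let $E=\ell_p^2$, $T=\mathrm{Id}$, $u^*=(1,1)$ and $\xi^*=Ju^*=(1,1)$. For $i\in\{0,3\}$, put

$$V_i(\xi)=\bar\xi_1^{\,i}\,Q\big(4(J^{-1}\xi-u^*)\big),\qquad A=\varepsilon V_i\circ J,$$

where $\bar\xi_1$ is $\xi_1$ truncated to $[1/2,2]$. The operator $A$ is bounded, Lipschitz and pseudomonotone, and its only zero is $u^*$. It is monotone if $i=0$.

By the truncation property of $Q$, the field $V_i$ is Lipschitz on $\mathbb R^2$. Near $\xi^*$,

$$V_i(\xi)=4\xi_1^{\,i}\big(\xi_2^{q-1}-1,\ 1-\xi_1^{q-1}\big).$$

The iteration is $Jx_{n+1}=\Phi_{\varepsilon\lambda_n}((1-\alpha_n)Jx_n)$, where

$$\Phi_h(\xi)=\xi-hV_i(\xi-hV_i(\xi)).$$

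For small $h$, the map $\Phi_h$ is a bi-Lipschitz homeomorphism of $\mathbb R^2$ that fixes $\xi^*$.

*(a) Let $i=3$, and suppose that $(W_2)$ holds. For small $\varepsilon$, the iterates fail to converge to $u^*$ from almost every starting point.*

Near $\xi^*$, consider the measure $d\pi=\xi_1^{-3}d\xi$. The Jacobian of $\Phi_h$ with respect to $\pi$ is smooth in $(h,\xi)$ and equals one at $h=0$. Its derivative in $h$ vanishes at $h=0$, because $\xi_1^{-3}V_3$ is divergence-free. This Jacobian is therefore at least $e^{-Kh^2}$ for small $h$. The dilation by $1-\alpha$ multiplies $\pi$ by $(1-\alpha)^{-1}\ge e^\alpha$.

Suppose that convergence holds on a set of positive measure. By Egorov's theorem, it is uniform on a compact subset of positive measure. The corresponding sets $Z_n$ of dual iterates have positive measure and shrink to $\xi^*$. For large $N$ and all $n\ge N$,

$$\pi(Z_{n+1})\ge\pi(Z_N)\exp\sum_{k=N}^n\big(\alpha_k-K\varepsilon^2\lambda_k^2\big)\ge e^{-1}\pi(Z_N),$$

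provided that $K\varepsilon^2\Lambda\le1$. This contradicts $\pi(Z_n)\to0$.

*(b) Let $i=0$ and $\alpha_n=0$. There is $\varepsilon>0$ such that, whenever $\lambda_n\in(0,1]$, $\sum\lambda_n^2<\infty$ and $x_1\ne u^*$, the iterates do not converge to $u^*$.*

Near $\xi^*$, the convex function $\Psi(\xi)=\Delta(u^*,J^{-1}\xi)$ is comparable to $|\xi-\xi^*|^2$. Its gradient is $O(|\xi-\xi^*|)$ and is orthogonal to $V_0$. Moreover,

$$|\Phi_h(\xi)-\xi+hV_0(\xi)|\le Kh^2|\xi-\xi^*|.$$

The gradient inequality gives $\Psi(\Phi_h\xi)\ge(1-Kh^2)\Psi(\xi)$ near $\xi^*$. By injectivity, $Jx_n\ne\xi^*$ for all $n$. Since $\sum\lambda_n^2<\infty$, convergence to $\xi^*$ is impossible.

The remaining examples defeat steps that are too large. The next lemma shows that a rotation about the origin, where $J$ degenerates, keeps oscillating at the scale $\lambda^{1/(p-1-\nu)}$. On $\ell_p^2$, let $R(z_1,z_2)=(z_2,-z_1)$ and $N(z)=\|z\|^{\nu-1}Rz$, with $N(0)=0$.

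**Lemma 5.** *There is $c_0>0$ with the following property. Let $\lambda>0$ and $y\ne0$, and suppose that*

$$Jw=Jy-\lambda f,\quad Jv=Jy-\lambda g,\quad |f-N(y)|\le c_0\|y\|^\nu,\quad |g-N(w)|\le c_0\|w\|^\nu.$$

*Then $\|w\|^{p-1}\ge c_0\lambda\|y\|^\nu$ and $\|v\|^{p-1}\ge c_0\lambda\|w\|^\nu$.*

**Proof.** Suppose that there is a sequence of counterexamples with $c_0\to0$. The statement is invariant under multiplying $y,w,v$ by $t>0$, $f,g$ by $t^\nu$, and $\lambda$ by $t^{p-1-\nu}$. We may therefore assume that $\|y\|=1$.

If $\|w\|^{p-1}/\lambda\to0$ along a subsequence, then $Jy/\lambda-Ry\to0$. Pairing with $y$ gives $1/\lambda\to0$, and then $Ry\to0$, which is impossible. Thus eventually $\|w\|^{p-1}\ge c\lambda$, and it is the second inequality that fails. Consequently,

$$\frac{Jy}{\lambda\|w\|^\nu}-\frac{Rw}{\|w\|}\to0 .$$

So $\lambda\|w\|^\nu$ is bounded and bounded away from zero. Together with $\|w\|^{p-1}\ge c\lambda$, this shows that $\lambda$ is bounded. Then $w$ is bounded, and both $\lambda$ and $\|w\|$ are bounded away from zero. A limit point satisfies

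$$Jw=Jy-\lambda Ry,\qquad Jy=\lambda\|w\|^{\nu-1}Rw.$$

Pairing these equations with $y$ and $w$ gives

$$\langle Jy,w\rangle=0,\qquad \langle Jw,y\rangle=1,\qquad \|w\|^p=\lambda\langle Rw,y\rangle=\|w\|^{1-\nu}.$$

Hence $\|w\|=1$. By strict convexity, $\langle Jw,y\rangle=1$ forces $w=y$. This contradicts $\langle Jy,w\rangle=0$. □

We now convert this oscillation into a drift along the solution set. Write the points of $\ell_p^3$ as $(t,z)\in\mathbb R\times\mathbb R^2$. Put $M=\max\{1,|(t+1,z)|\}$ and

$$B(t,z)=(0,Rz)+\varepsilon\Big(\frac{t+1}M-1,\ \frac zM\Big),\qquad A_1=\|B\|_p^{\nu-1}B,$$

with $A_1=0$ where $B=0$.

The term in parentheses is, up to translations, the Euclidean projection onto the unit ball. So $B$ is monotone and Lipschitz. Hence $A_1$ is pseudomonotone and $\nu$-Hölder, and it is monotone if $\nu=1$. Its zero set is $\{t\ge0,\ z=0\}$.

For $t\ge0$,

$$\frac{|z|^2}{2M^2}\le1-\frac{t+1}M\le|z|,\qquad\text{so}\qquad |B(t,z)-(0,Rz)|\le2\varepsilon|z|.$$

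Fix $\varepsilon$ so small that, for $t\ge0$, the $z$-component of $A_1$ is within $c_0\|z\|^\nu$ of $N(z)$. The $t$-component of $A_1$ is nonpositive everywhere. On bounded subsets of $\{t\ge0\}$, it is at most $-c\|z\|^{1+\nu}$.

We write $t(x)$ and $z(x)$ for the coordinates of $x$, and put

$$\beta_n=\lambda_n^{1/(p-1-\nu)},\qquad \rho_n=\frac{\|z(y_n)\|}{\beta_n},\qquad \omega=\frac\nu{p-1}<1,\qquad \kappa=(1+\nu)\omega<p.$$

**Lemma 6.** *Let $A=A_1$ on $\ell_p^3$, or $A=(A_1,0)$ on $\ell_p^4$. Suppose that $t(x_1)\ge0$ and that $T$ leaves $t$ unchanged. Then*

$$\|z(w_n)\|^{p-1}\ge c_0\lambda_n\|z(y_n)\|^\nu,\qquad \|z(v_n)\|^{p-1}\ge c_0\lambda_n\|z(w_n)\|^\nu. \tag{12}$$

*If $\{x_n\}$ and $\{\lambda_n\}$ are bounded, then for every finite interval $I$,*

$$\sum_{n\in I}\lambda_n^m\rho_n^\kappa\le K\Big(1+\sum_{n\in I}\alpha_n\Big). \tag{13}$$

**Proof.** The $t$-component of $A_1$ is nonpositive, so all the points generated have $t\ge0$. Lemma 5 gives (12). In particular, $\|z(w_n)\|\ge c\beta_n\rho_n^\omega$.

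Under the boundedness assumptions, $\{w_n\}$ is bounded. The first coordinate $t_n$ of $Jx_n$ then satisfies

$$t_{n+1}\ge t_n-K\alpha_n+c\lambda_n\|z(w_n)\|^{1+\nu}\ge t_n-K\alpha_n+c\lambda_n^m\rho_n^\kappa,$$

because $\lambda_n\beta_n^{1+\nu}=\lambda_n^m$. Summing over $I$ proves (13). □

**Example 3.** *Let $E=\ell_p^3$, $A=A_1$ and $T=\mathrm{Id}$. If $\sup\lambda_{n+1}/\lambda_n<\infty$ and $(W_m)$ fails, then the iterates are unbounded whenever $t(x_1)\ge0$ and $z(x_1)\ne0$.*

By (12), $\|z(x_{n+1})\|\ge c\beta_n\rho_n^{\omega^2}$. Since $\beta_{n+1}\le K\beta_n$ and $\inf(1-\alpha_n)>0$, we obtain $\rho_{n+1}\ge c\rho_n^{\omega^2}$. As $\omega<1$ and $\rho_1>0$, it follows that $\inf\rho_n>0$. In particular, $\|z(x_{n+1})\|\ge c\beta_n$.

If $\{x_n\}$ were bounded, then $\{\lambda_n\}$ would be bounded, and (13) would give $(W_m)$.

An irregular schedule might damp the oscillation with tiny steps before each large one. In the last example, $T$ restores it.

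**Example 4.** *Let $E=\ell_p^4$, with coordinates $(t,z,e)$, and $A=(A_1,0)$. If $(W_m)$ fails, there is a continuous quasi-Bregman nonexpansive $T$ with $F(T)=\{z=0,\ e=1\}$ for which the iterates from $x_1=(0,(1,0),0)$ are unbounded.*

Note that $\Gamma=\{t\ge0,\ z=0,\ e=1\}$ is nonempty.

*Step 1: the orbit.* Let $\gamma_n>0$ with $\sum\gamma_n\le1$; these numbers are chosen in Step 3. Put $D_n=(\sum_{k>n}\gamma_k)^{1/2}$. We define the orbit and the values $Tv_n$ together.

Write the common last coordinate of $y_n$ and $v_n$ as $e_n=(1-d_n)^{q-1}$, so that $d_1=1$. On $[0,1]$, the function

$$\varphi(d)=\Delta\big(1,(1-d)^{q-1}\big)$$

satisfies $\varphi'(d)=1-(1-d)^{q-1}\ge(q-1)d$.

Assume that $D_n\le d_n\le1$ and $z(y_n)\ne0$. Then $z(v_n)\ne0$ by (12). Let $\zeta_n$ be the positive multiple of $z(v_n)$ with $\|\zeta_n\|^p=(q-1)\gamma_{n+1}/4$. Choose $d_n'>0$ with

$$D_{n+1}^2\le (d_n')^2\le D_{n+1}^2+\gamma_{n+1}/2.$$

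Set $\sigma_n=(\zeta_n,(1-d_n')^{q-1})$ and $Tv_n=(t(v_n),\sigma_n)$. Then

$$d_{n+1}=\alpha_{n+1}+(1-\alpha_{n+1})\big[(1-\delta_n)d_n+\delta_nd_n'\big]\in[D_{n+1},1].$$

This is strictly increasing in $d_n'$. We can therefore choose $d_n'$ so that $d_{n+1}$ differs from $d_1,\dots,d_n$. Since $d_{n+1}\le(1-\delta)d_n+\alpha_{n+1}+D_n$, we have $d_n\to0$.

The vectors $Jz(v_n)$ and $J\zeta_n$ point in the same direction. Hence the induction continues, and

$$\|z(y_n)\|^p\ge c\gamma_n,\qquad \|z(x_{n+1})\|\ge c\|z(v_n)\|. \tag{14}$$

Let $o=(0,1)\in\mathbb R^2\times\mathbb R$. Then $\sigma_n\to o$. Since $d_n^2-(d_n')^2\ge\gamma_{n+1}/2$, we have $\varphi(d_n)-\varphi(d_n')\ge\|\zeta_n\|^p$, and so

$$\Delta(o,\sigma_n)=\tfrac1q\|\zeta_n\|^p+\varphi(d_n')<\varphi(d_n)=\Delta(1,e_n). \tag{15}$$

*Step 2: the mapping.* The points $e_n$ are distinct, are less than one, and tend to one. By (15), there are continuous functions $\chi_n:\mathbb R\to[0,1]$ with $\chi_n(e_n)=1$ and pairwise disjoint supports, such that $\Delta(1,e)>\Delta(o,\sigma_n)$ on the support of $\chi_n$. Define

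$$S(e)=o+\sum_n\chi_n(e)(\sigma_n-o),\qquad T(t,z,e)=(t,S(e)).$$

The series converges uniformly, so $T$ is continuous. It takes the values prescribed in Step 1.

By (2) and the monotonicity of $J$, the function $\Delta(o,\cdot)$ is nondecreasing along rays from $o$. Thus $\Delta(o,S(e))<\Delta(1,e)$ for $e\ne1$, while $S(1)=o$. Since $\Delta$ splits over the coordinates, $F(T)=\{z=0,\ e=1\}$ and $T$ is quasi-Bregman nonexpansive.

*Step 3: the choice of $\gamma_n$.* Suppose first that $\lambda_n$ is unbounded. Choose increasing indices $n_j$ with $\lambda_{n_j}\ge4^j$, and take $\gamma_{n_j}\ge c2^{-j}$. By (14) and (12), $\|z(w_{n_j})\|\to\infty$, and then $\|z(v_{n_j})\|\to\infty$. By (14), the iterates are unbounded.

Now suppose that $\lambda_n$ is bounded. Every finite interval $I$ splits into at most $1+\sum_I\alpha_n$ intervals, on each of which the sum of the $\alpha_n$ is at most 2. Since $(W_m)$ fails, there are intervals $I_j$ with

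$$\sum_{n\in I_j}\alpha_n\le2,\qquad S_j:=\sum_{n\in I_j}\lambda_n^m\ge2^{jp/(p-\kappa)}.$$

Take

$$\gamma_n=\frac12\Big(2^{-n}+\sum_{j:\,n\in I_j}\frac{\lambda_n^m}{2^jS_j}\Big),$$

so that $\sum\gamma_n=1$. Because $\beta_n^p=\lambda_n^m$, (14) gives $\rho_n^p\ge c/(2^jS_j)$ for $n\in I_j$. Therefore

$$\sum_{n\in I_j}\lambda_n^m\rho_n^\kappa\ge c\,2^{-j\kappa/p}S_j^{1-\kappa/p}\ge c\,2^{j(1-\kappa/p)}\to\infty.$$

This contradicts (13) unless $\{x_n\}$ is unbounded.

## 5. Conclusions

A prescribed schedule can make the scheme of [1] solve all $\nu$-Hölder problems satisfying Assumption 1, in all $p$-uniformly convex and $s$-uniformly smooth spaces, exactly when $p<(1+\nu)s$. For Lipschitz operators on $L_p$, $p>2$, this means $p<4$.

The counterexamples use $\theta_n=0$, which Step 1 always permits. They do not decide whether a specially designed inertial rule could help. We also do not know whether the bound on $\lambda_{n+1}/\lambda_n$ in Theorem 3(a) can be removed when $T=\mathrm{Id}$. Theorem 2 needs no such bound.
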